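# The Price of Adaptivity in Pareto Active Learning with Matérn Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pareto active learning makes irrevocable decisions from Gaussian process confidence bands of half-width $\sqrt\beta\,\sigma_t(x)$. Its analysis takes $\beta$ as large as the information gain, while its implementations take $\beta$ logarithmic. We show that neither is the right order for Matérn kernels. On the $d$-dimensional cube, the information gain for smoothness $\nu$ grows like $T^{d/(2\nu+d)}$. We prove that the standard bands remain valid under every adaptive sampling rule when $d$ is replaced by some $d'<d$. This improves polynomially on the self-normalized bound, and hence on the resulting guarantees for $\epsilon$-PAL and GP-UCB. Conversely, for $\nu>1$ and $d\ge2$, one cannot go below $d-1$, and $\epsilon$-PAL itself generates the harmful samples. Every constant $\beta\geq 1$ that makes it correct also makes it polynomially suboptimal. When $d>2\nu+1$, no such constant makes it correct on all finite design spaces.

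**Keywords:** multi-objective optimization, active learning, confidence bounds, Matérn kernels, adaptive sampling

## 1. Introduction

When evaluations are expensive, a designer would like to locate the best trade-offs among several objectives without measuring every candidate accurately. The $\epsilon$-PAL algorithm of Zuluaga, Krause and Püschel (2016) does this with a Gaussian process (GP) model. It places a band $\mu_t(x)\pm\sqrt\beta\,\sigma_t(x)$ around each prediction, discards designs that the bands show to be unnecessary, and evaluates the most uncertain remaining design.

Both correctness and cost depend on $\beta$. For objectives in a reproducing kernel Hilbert space (RKHS), Zuluaga et al. take $\beta$ proportional to the maximum information gain $\gamma_T$, up to logarithms. Their experiments use a logarithmic value, and they suggest that a constant may be enough. For Matérn kernels the difference is polynomial in $T$.

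The same gap appears throughout the theory of GP optimization, and Vakili, Scarlett and Javidi (2021) posed it as an open problem. Lattimore (2023) showed that the general bound for adaptive linear regression cannot be improved in continuous time. This leaves two questions. Is the information gain the true price of adaptivity for a standard kernel? And does an actual algorithm ever pay a polynomial price? We answer the first negatively and the second positively.

### 1.1 Main Contributions

- For every Matérn kernel and dimension, we prove confidence bands that are polynomially narrower than the worst-case information gain bound. They use the ordinary posterior and allow any sampling rule.
- We deduce better exponents for the sample complexity of $\epsilon$-PAL and the regret of GP-UCB.
- We prove that $\epsilon$-PAL needs a polynomially large $\beta$. With a smaller one, its removal of redundant designs can bias the posterior so much that it discards an indispensable design.

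### 1.2 Organization

Sections 2 and 3 describe the model and the algorithm. Section 4 states the results and outlines their proofs. Sections 5 and 6 discuss limitations and earlier work. The appendices contain the proofs.

## 2. Background and Problem Statement

### 2.1 Accurate Pareto Sets

The design space is a finite set $E\subset Q_0=[0,1)^d$, and the objectives $\boldsymbol f=(f_1,\dots,f_m)$ are maximized. The symbols $\preceq$ and $\prec$ denote weak and strict inequality in every coordinate. A set $S\subseteq E$ is *$\boldsymbol\epsilon$-accurate* if

- every $x\in E$ has some $x'\in S$ with $\boldsymbol f(x)\preceq\boldsymbol f(x')+\boldsymbol\epsilon$, and
- no $x\in S$ and $x'\in E$ satisfy $\boldsymbol f(x)+\boldsymbol\epsilon\prec\boldsymbol f(x')$.

### 2.2 Matérn Gaussian Processes

Let $k$ be a Matérn kernel on $\mathbb R^d$ with smoothness $\nu>0$, and put $s=\nu+d/2$. Its RKHS is the Sobolev space $H^s$, with $\|v\|^2$ proportional to $\int(\kappa^2+|\omega|^2)^s|\hat v(\omega)|^2d\omega$ for some $\kappa>0$.

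Each objective $f$ satisfies $\|f\|\le B$. An evaluation returns $y_i=f(x_i)+\eta_i$. The point $x_i$ may depend on the past, and $\eta_i$ is conditionally centered and $\sigma$-sub-Gaussian. With Gram matrix $\boldsymbol K_t$, vector $\boldsymbol k_t(x)=(k(x,x_i))_{i\le t}$ and regularizer $\lambda>0$, the posterior is
$$\mu_t(x)=\boldsymbol k_t(x)^\top(\boldsymbol K_t+\lambda I)^{-1}\boldsymbol y,\qquad k_t(x,x')=k(x,x')-\boldsymbol k_t(x)^\top(\boldsymbol K_t+\lambda I)^{-1}\boldsymbol k_t(x'),$$
and $\sigma_t(x)^2=k_t(x,x)$. We take $\lambda=\sigma^2$ unless stated otherwise.

The information gain $\gamma_T$ is the maximum of $\frac12\log\det(I+\boldsymbol K_T/\lambda)$ over the evaluation points. On $Q_0$ it has order $T^{d/(2\nu+d)}$, up to logarithms.

### 2.3 Problem Statement

Fix $k,\sigma,B,m$ and $\delta\in(0,1/2)$. Call $\beta$ *safe* at tolerance $\boldsymbol\epsilon$ if $\epsilon$-PAL returns a $3\boldsymbol\epsilon$-accurate set with probability at least $1-\delta$, for all design spaces, objectives and noise as above. The factor 3 allows for the intransitivity of approximate dominance (Lemma 4). We ask how small a safe $\beta$ can be, and how many evaluations it costs.

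Positive constants $c,C$ depend only on the fixed quantities and may change between occurrences. The symbols $\tilde O$ and $\tilde\Omega$ hide logarithms.

## 3. The $\epsilon$-PAL Algorithm

The algorithm keeps a set $U$ of undecided designs, initially $E$, and a set $P$ of accepted designs, initially empty. Designs in $P\cup U$ are *active*. Each iteration has four stages.

1. **Modeling.** For each active $x$, intersect the boxes $\boldsymbol\mu_{t'}(x)\pm\sqrt\beta\,\sigma_{t'}(x)$ over $t'\le t$. The resulting rectangle has corners $\mathrm{lo}(x)$ and $\mathrm{up}(x)$. Its Euclidean diameter is the *width* of $x$.
2. **Discarding.** First remove each $x\in U$ with $\mathrm{up}(x)\preceq\mathrm{lo}(x')+\boldsymbol\epsilon$ for some $x'\in P$. Then let $\Pi$ contain one active design for each maximal lower corner. Remove each $x\in U\setminus\Pi$ that satisfies the same inequality for some $x'\in\Pi$.
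3. **Covering.** An active $x'\ne x$ *blocks* $x$ if $\mathrm{lo}(x)+\boldsymbol\epsilon\preceq\mathrm{up}(x')$. While the widest undecided design is unblocked, move it to $P$.
4. **Sampling.** If $U$ is empty, return $P$. Otherwise evaluate the widest active design.

Ties are broken by a fixed order on $E$. The covering test is the one used in the proof of Lemma 7 of Zuluaga et al. (2016).

## 4. Correctness and Sample Complexity

The first theorem applies to every sampling rule.

**Theorem 1.** *For every $d\ge1$ and every Matérn kernel, there are $d'\in(0,d)$ and $C$, depending only on the kernel and $d$, with the following property. For every $\lambda>0$ and every sampling rule, with probability at least $1-\delta$, for all $t$ and all $x\in Q_0$,*
$$|\mu_t(x)-f(x)|\le\left(B+\frac{C\sigma}{\sqrt\lambda}\sqrt{\Big(1+\frac t\lambda\Big)^{\frac{d'}{2\nu+d'}}\log\frac{2+t/\lambda}{\delta}}\right)\sigma_t(x).$$

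**Theorem 2.** *Suppose $2\nu>d'$, and let $\epsilon=\min_i\epsilon_i$ be small. Some $\beta=\tilde O(\epsilon^{-2d'/(2\nu-d')})$ is safe. With this $\beta$, $\epsilon$-PAL makes $\tilde O(\epsilon^{-2(2\nu+d)/(2\nu-d')})$ evaluations on every design space.*

The lower bounds have the same form, with $d-1$ in place of $d'$.

**Theorem 3.** *Let $\nu>1$, $d\ge2$, $m=2$ and $\boldsymbol\epsilon=(80\epsilon,\epsilon)$, with $\epsilon$ sufficiently small.*

*(a) If $2\nu>d-1$, no $\beta$ with $1\le\beta\le\epsilon^{-2(d-1)/(2\nu-d+1)}/\log^C(1/\epsilon)$ is safe. Every safe $\beta\ge1$ costs $\tilde\Omega(\epsilon^{-2(2\nu+d)/(2\nu-d+1)})$ evaluations on some instance.*

*(b) If $2\nu<d-1$, no $\beta\ge1$ is safe.*

*In both cases the failure has probability at least $0.99$, the noise is independent, symmetric and bounded by $\sigma$, and $|E|\le C\beta\log^3(\beta/\epsilon)$.*

The information gain of a finite set $E$ is $O(|E|\log T)$. Thus, measured against the information gain of the design space itself, the order of $\beta$ in the original analysis is necessary up to logarithms.

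The bands also fail under the GP model's own noise distribution.

**Theorem 4.** *Let $\nu>1$, $d\ge2$ and $f=0$, with i.i.d. $N(0,\sigma^2)$ noise. For every large $T$, there are a point $x_*$ and a two-batch rule making $t\le T$ evaluations such that, with probability at least $0.99$,*
$$|\mu_t(x_*)|^2\ge c\,T^{(d-1)/(2\nu+d-1)}\sigma_t(x_*)^2.$$

### 4.1 Proof Outline

For the upper bound, divide the cube into cells that each carry logarithmic information. The normalized posterior covariance $u=k_t(x,\cdot)/\sigma_t(x)$ has unit energy. The noise in a cell contributes at most the square root of that cell's energy, up to logarithms. Cauchy–Schwarz then gives the usual $\sqrt{\gamma_T}$.

Near equality would require the energy to spread evenly over the volume, which we show is impossible. At every scale, either a cube has a poorly sampled part, which reduces the number of cells, or its data shield its center, which reduces the energy there.

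For the lower bound, place $N$ designs on a slightly corrugated hyperplane. The posterior infers the normal derivative from the corrugation, using many small weights. We arrange that $\epsilon$-PAL discards a design when its noise is negative and accepts it when its noise is positive. Only accepted designs are sampled further, so only positive errors are diluted. The remaining errors add coherently.

### 4.2 Explicit Bounds

The table lists the exponent of $1/\epsilon$ in the number of evaluations, ignoring logarithms.

| Method | Exponent | $\nu=3/2$, $d=2$ |
|---|---|---|
| Non-adaptive sampling | $2(2\nu+d)/(2\nu)$ | $10/3$ |
| $\epsilon$-PAL, lower bound | $2(2\nu+d)/(2\nu-d+1)$ | $5$ |
| $\epsilon$-PAL, Theorem 2 | $2(2\nu+d)/(2\nu-d')$ | below $10$ |
| $\epsilon$-PAL, original analysis | $2(2\nu+d)/(2\nu-d)$ | $10$ |

For the Matérn-$5/2$ kernel, Theorem 3(b) applies in every dimension $d\ge7$.

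**Corollary 1.** *Put $a=d/(2\nu+d)$ and $a'=d'/(2\nu+d')$. With $\lambda=T^{a'/(1+a')}$ and the bands of Theorem 1, GP-UCB has regret $\tilde O\big(T^{\frac12+\frac{a+a'}{2(1+a')}}\big)$ with probability at least $1-\delta$.*

For every $\nu$ and $d$, this exponent is strictly below the exponent $(\nu+2d)/(2\nu+2d)$ of Whitehouse et al. (2023), which is the case $a'=a$.

## 5. Discussion

We do not determine the exact exponent. For $\nu>1$ and $d\ge2$, the infimum of the admissible $d'$ lies in $[d-1,d)$. The value of $d-d'$ produced by our proof is very small, so Theorem 1 is not a practical tuning rule.

Theorem 3 keeps $\beta$ fixed during a run and uses unequal tolerances. Its noise belongs to the class assumed by Zuluaga et al., but is not identically distributed. Theorem 4 uses i.i.d. noise and rules out nondecreasing time-varying bands below its threshold, but its sampling rule is not $\epsilon$-PAL.

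## 6. Related Work

### 6.1 Confidence Bounds

Information gain bounds for adaptive kernel regression are due to Srinivas et al. (2010), Abbasi-Yadkori (2013), Chowdhury and Gopalan (2017), and Whitehouse et al. (2023). We know of no earlier polynomial improvement for the Matérn posterior under arbitrary adaptive sampling.

The closest lower bound is that of Lattimore (2023). Xu (2026) proves a separation for the original GP-UCB schedule on a specially constructed kernel.

### 6.2 Algorithms That Restrict Adaptivity

Non-adaptive sampling admits logarithmic bands (Vakili, Bouziani et al., 2021), as does elimination with fresh batches (Li and Scarlett, 2022). Janz et al. (2020) fit separate models on cubes of small information gain. We borrow this kind of partition, but use it only to analyze a single global posterior.

### 6.3 Proof Techniques

The alternative between holes and shielding comes from Bourgain's (1987) theorem on the dimension of harmonic measure. Here the operator has arbitrary order and may be nonlocal, so we use an energy estimate in place of the maximum principle. Shielding in kriging is known as the screening effect (Stein, 2002). The negative bias of adaptively collected sample means was studied by Nie et al. (2018).

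## 7. Conclusions

For Matérn kernels on a cube, the price of adaptivity is polynomially smaller than the information gain. When $\nu>1$ and $d\ge2$, it is nevertheless at least the information gain of a hyperplane, up to logarithms. Pareto active learning pays a polynomial price through its own decisions about which designs to keep.

## Appendix A. Upper Bounds

Fix $t$ and $x$, and put $u=k_t(x,\cdot)/\sigma_t(x)$. The kernel $k_t$ reproduces the squared norm $\|v\|^2+\lambda^{-1}\sum_iv(x_i)^2$. Hence
$$\langle u,v\rangle+\frac1\lambda\sum_iu(x_i)v(x_i)=\frac{v(x)}{\sigma_t(x)},\qquad \|u\|^2+\frac1\lambda\sum_iu(x_i)^2=1.\tag{1}$$
Since $\mu_t(x)=\lambda^{-1}\sum_ik_t(x,x_i)y_i$, taking $v=f$ gives
$$\frac{\mu_t(x)-f(x)}{\sigma_t(x)}=-\langle u,f\rangle+\frac1\lambda\sum_iu(x_i)\eta_i.\tag{2}$$
The first term is at most $B$ in absolute value.

### A.1 Local Energies

Let $p=\lfloor s\rfloor$. For a dyadic cube $R$ of side $\ell_R$, let $3R$ be its concentric triple. Let $P_Rv$ be the $L^2(3R)$ projection of $v$ onto polynomials of degree at most $p$, and set
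$$a_v(R)=\ell_R^{-2s}\|v-P_Rv\|_{L^2(3R)}^2,\qquad \tau=\min(1/2,\nu).$$
Sums over cubes run over dyadic cubes.

We use the standard description of Sobolev spaces by local polynomial approximation (DeVore and Popov, 1988). If $Q$ has side one and $\zeta$ is a fixed smooth function supported in its interior, then
$$\sum_Ra_v(R)\le C\|v\|^2,\qquad \|\zeta v\|_{H^{s-\tau/2}}^2\le C\|v\|_{L^2(Q)}^2+C\sum_{R\subseteq Q}\ell_R^\tau a_v(R).\tag{3}$$
The projections for a cube $R$ and its parent $R'$ differ on $3R$ by at most $C\ell_R^\nu a_v(R')^{1/2}$. Telescoping and applying Cauchy–Schwarz, with $\tau<2\nu$, gives
$$\sup_R|v-P_Rv|^2\le C\ell_R^{2\nu}\sum_{R'\subseteq R}(\ell_{R'}/\ell_R)^\tau a_v(R').\tag{4}$$

Let $n(R)$ count the evaluations in $R$. Call $R$ *heavy* if $n(R)\ell_R^{2\nu}\ge\lambda$, and *light* otherwise. Ancestors of heavy cubes are heavy. Write $a=a_u$ and define
$$Z(R)=\frac1\lambda\sum_{x_i\in R}u(x_i)^2,\qquad b(R)=\mathbf 1_{R\text{ heavy}}\frac{\lambda Z(R)}{n(R)\ell_R^{2\nu}}+\sum_{R'\supseteq R}\Big(\frac{\ell_R}{\ell_{R'}}\Big)^{d+1}a(R'),$$
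$$G(Q)=Z(Q)+\sum_{R\subseteq Q}b(R).$$
The energy $G$ is superadditive over disjoint subcubes.

Along the heavy cubes containing a given evaluation, the numbers $\lambda/(n(R)\ell_R^{2\nu})$ are at most one and decrease geometrically as the cubes grow. Summing the definition of $b$ therefore gives
$$G(Q)\le CZ(Q)+C\sum_{R\subseteq Q}a(R)+C\sum_{R\supsetneq Q}(\ell_Q/\ell_R)^{d+1}a(R).\tag{5}$$
In particular, $G(Q_0)\le C$ by (1) and (3).

**Lemma 1.** *Let $Q\subseteq Q_0$ be dyadic with side $\ell$.*

*(a) The Gram matrix $K_Q$ of the evaluations in $Q$ satisfies*
$$\log\det(I+K_Q/\lambda)\le C\log(1+n(Q)/\lambda)+Cn(Q)\ell^{2\nu}/\lambda.$$

*(b) With probability at least $1-\delta$, for all $t$, $x$ and light $Q$,*
$$\Big|\frac1\lambda\sum_{x_i\in Q}u(x_i)\eta_i\Big|\le\frac{C\sigma}{\sqrt\lambda}\big(\sqrt{G(Q)}+\ell^{d+1}\big)\sqrt{\log\frac{2+t/\lambda}{\delta\ell}}.$$

**Proof.** Split evaluation at $y\in Q$ into $v\mapsto P_Qv(y)$ and a remainder. The first functionals have norm at most $C$ and span a space of bounded dimension. By (3) and (4), each remainder has norm at most $C\ell^\nu$. Part (a) follows from $(\phi+\phi')^{\otimes2}\le2\phi^{\otimes2}+2\phi'^{\otimes2}$ and from $\log\det(I+V+V')\le\log\det(I+V)+\operatorname{tr}V'$ for positive semidefinite $V,V'$.

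For (b), use the self-normalized inequality (Abbasi-Yadkori, 2013; Whitehouse et al., 2023). For predictable vectors $\phi_i$ in a separable Hilbert space and $V_t=\sum_{i\le t}\phi_i^{\otimes2}$, it states that with probability at least $1-\delta_Q$, for all $t$,
$$\Big\|(\lambda I+V_t)^{-1/2}\sum_{i\le t}\eta_i\phi_i\Big\|^2\le\sigma^2\big(\log\det(I+V_t/\lambda)+2\log(1/\delta_Q)\big).$$
Apply it with the equivalent Hilbert norm $\|v\|_Q^2=\sum_{R\subseteq Q}a_v(R)+\ell^{2d+2}\|v\|^2$. Let $\phi_i$ represent evaluation at $x_i$ if $x_i\in Q$, and be zero otherwise.

In this norm the two functionals above have norms at most $C\ell^{-d-1}$ and $C\ell^\nu$. The log-determinant for a light cube is thus at most $C\log((2+t/\lambda)/\ell)$. Pair with $u$, using $\|u\|_Q^2+Z(Q)\le G(Q)+\ell^{2d+2}$. Finally take a union bound with $\delta_Q=\delta\ell^{d+1}/2$. ∎

### A.2 Shielding

For a power of two $M$, the *children* of $Q$ are its $M^d$ dyadic subcubes of side $\ell_Q/M$. Let $Q^\circ$ be the child whose lower corner is the center of $Q$.

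**Lemma 2.** *For every $\theta>0$ there is $M$, depending only on $\theta$, $d$ and the kernel, such that the following holds. If $Q\subseteq Q_0$ does not contain $x$ and all its children are heavy, then*
$$G(Q^\circ)\le\theta\,\Theta(Q),\qquad \text{where}\quad\Theta(Q)=\sum_{R\subseteq Q}(\ell_R/\ell_Q)^\tau b(R).$$

**Proof.** Rescale $Q$ to $[0,1)^d$, multiplying $u$ by $\ell_Q^{-\nu}$ and $\lambda$ by $\ell_Q^{-2\nu}$. Heaviness and all energies are unchanged. The inner product becomes a fixed multiple of $\int v\,Lv'$, where $L=(\kappa^2\ell_Q^2-\Delta)^s$. All estimates below are uniform in $\ell_Q\le1$. Write $\Theta=\Theta(Q)$, and let $o(1)$ refer to $M\to\infty$.

*Step 1: $u$ is small in weaker norms.* There is a constant power of two $M_0$ with the following property. If one point is chosen in each of the $M_0^d$ equal parts of a cube, then the supremum on the cube of any polynomial of degree at most $p$ is at most twice its largest absolute value at these points. This follows from Markov's inequality for derivatives of polynomials.

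Let $R\subseteq Q$ have side $M_0/M$. Each child $R'$ of $Q$ inside $R$ is heavy, so it contains an evaluation with $u(x_i)^2\le M^{-2\nu}b(R')$. Apply the preceding property to $P_Ru$ and use (4):
$$\sup_Ru^2\le CM^{-2\nu}\sum_{R'\subseteq R}(M\ell_{R'})^\tau b(R').$$
Multiplying by the volume of $R$ and summing gives $\|u\|_{L^2(Q)}^2\le CM^{\tau-2s}\Theta=o(1)\Theta$.

Choose smooth cutoffs $\chi,\zeta$ supported in the interior of $Q$, with $\chi=1$ on $[1/4,3/4]^d$ and $\zeta=1$ near the support of $\chi$. Put $v=\zeta u$. By (3), $\|v\|_{H^{s-\tau/2}}^2\le C\Theta$. Interpolating with the $L^2$ bound yields
$$\|v\|_{H^{s-1/2}}^2=o(1)\Theta.\tag{6}$$

*Step 2: the local energy is small.* Test (1) with $\chi^2u$, which vanishes at $x$. This gives
$$\|\chi u\|^2+\frac1\lambda\sum_i(\chi u)(x_i)^2=\big(\|\chi v\|^2-\langle v,\chi^2v\rangle\big)-\langle(1-\zeta)u,\chi^2u\rangle.\tag{7}$$
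The bracket is a constant multiple of $\int(L(\chi v)-\chi Lv)\,\chi v$. The values of the symbol of $L$ at $\omega$ and $\omega'$ differ by at most $C|\omega-\omega'|(1+|\omega|+|\omega'|)^{2s-1}$. Since $\hat\chi$ decays rapidly, Young's convolution inequality bounds the bracket by $C\|v\|_{H^{s-1/2}}^2$. By (6), this is $o(1)\Theta$.

Away from the origin, the convolution kernel of $L$ is bounded by $C|z|^{-d-2s}$. The two functions in the last term of (7) have separated supports. That term is therefore at most $C\|u\|_{L^2(Q)}\mathcal T$ in absolute value, where
$$\mathcal T=\int|u(z)|(1+|z|)^{-d-2s}dz.$$
Let $Q^{(j)}$ be the ancestor of $Q$ with side $2^j$. Telescoping the polynomials $P_{Q^{(i)}}u$ bounds the mean of $|u|$ on $3Q^{(j)}$ by
$$C2^{jp}\|u\|_{L^2(Q)}+C\sum_{i=0}^j2^{(j-i)p}2^{i\nu}a(Q^{(i)})^{1/2}.$$
Multiply by $2^{-2sj}$ and sum over $j$. Since $p<2s$ and $2s-\nu=\nu+d$,
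$$\mathcal T\le C\|u\|_{L^2(Q)}+C\sum_{i\ge0}2^{-i(\nu+d)}a(Q^{(i)})^{1/2}\le C\|u\|_{L^2(Q)}+Cb(Q)^{1/2}\le C\sqrt\Theta.$$
The middle inequality uses $2(\nu+d)>d+1$. Thus the left side of (7) is $o(1)\Theta$.

*Step 3: conclusion.* Apply (5) to $Q^\circ$. Step 2 gives $Z(Q^\circ)=o(1)\Theta$. If $R$ meets $Q^\circ$ and $\ell_R\le1/8$, then $\chi=1$ on $3R$. These cubes contribute at most $C\|\chi u\|^2=o(1)\Theta$, by the first inequality of (3) applied before rescaling. The ancestors of side at least $1/4$ contribute at most $CM^{-d-1}b(R_0)\le CM^{-d-1}\Theta$, where $R_0$ is the ancestor of side $1/4$. ∎

**Lemma 3.** *There is a constant $M$ such that, with $d'=\log_M(M^d-\frac12)$, for all $j\ge0$,*
$$\sum_{Q\text{ heavy},\ \ell_Q=M^{-j}}\sqrt{G(Q)}\le CM^{jd'/2}.$$

**Proof.** Work in the tree of children rooted at $Q_0$. Call $Q^\circ$ *shielded* if $Q$ satisfies the hypotheses of Lemma 2. Let $g(Q)$ count the shielded cubes containing $Q$.

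For every node $Q'$, exchanging sums gives
$$\sum_{Q\subseteq Q'}\Theta(Q)\le\frac{G(Q')}{1-2^{-\tau}}.$$
Choose $M$ from Lemma 2 with $\theta=(1-2^{-\tau})/4$. The shielded cubes strictly inside $Q'$ have distinct parents, so their total energy is at most $G(Q')/4$. By induction, the shielded cubes with $g=i$ have total energy at most $4^{-i}G(Q_0)$. Superadditivity gives
$$\sum_{\ell_Q=M^{-j}}2^{g(Q)}G(Q)\le C.$$

A node $Q$ not containing $x$ has either a light child or a shielded child. The sum of $2^{-g}$ over its heavy children is therefore at most $(M^d-\frac12)2^{-g(Q)}$. Only one node on each level contains $x$, so
$$\sum_{Q\text{ heavy},\ \ell_Q=M^{-j}}2^{-g(Q)}\le C(M^d-\tfrac12)^j.$$
Cauchy–Schwarz combines the last two displays. ∎

**Proof of Theorem 1.** Partition $Q_0$ into the maximal light nodes of the tree. Their sides satisfy $\ell^{-2\nu}\le C(1+t/\lambda)$ and $\sum\ell^{d+1}\le1$. Each is either $Q_0$ or a child of a heavy node.

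There are at most $tM^{-2\nu j}/\lambda$ heavy nodes of side $M^{-j}$. By Lemma 3 and Cauchy–Schwarz, the sum of $\sqrt G$ over the partition is at most
$$C+C\sum_j\min\Big\{M^{jd'/2},\ \sqrt{t/\lambda}\,M^{-\nu j}\Big\},\tag{8}$$
where $j$ runs over the levels that contain heavy nodes. This is at most $C(1+t/\lambda)^{d'/(2(2\nu+d'))}$. Now sum Lemma 1(b) over the partition and use (2). ∎

### A.3 Consequences for Algorithms

**Lemma 4.** *$\epsilon$-PAL stops once all widths are below $\min_i\epsilon_i$. If every rectangle contains the true objective vector, its output is $3\boldsymbol\epsilon$-accurate.*

**Proof.** With widths this small, $\mathrm{up}(x)\prec\mathrm{lo}(x)+\boldsymbol\epsilon$ for all active $x$. Hence all of $U\setminus\Pi$ is discarded. A design blocking $x\in\Pi$ would have a strictly larger lower corner, so the rest of $U$ is accepted.

For accuracy, we claim that every discarded $x$ has a witness. This is an active $x'$ with $\boldsymbol f(x)\preceq\mathrm{lo}(x')+\boldsymbol\epsilon$, or an accepted $x'$ with $\boldsymbol f(x)\preceq\mathrm{lo}(x')+2\boldsymbol\epsilon$.

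The claim holds when $x$ is discarded, and lower corners only increase. If a witness is removed by an accepted design, that design becomes a witness of the second kind. If it is removed as a member of $U\setminus\Pi$, replace it by a member of $\Pi$ whose lower corner is at least as large.

Thus every design is always within $2\boldsymbol\epsilon$ of being dominated by an active one, which proves the covering property. It also shows that if $\boldsymbol f(x)+3\boldsymbol\epsilon\prec\boldsymbol f(x')$ for some $x'\in E$, then $x$ is always blocked. ∎

**Proof of Theorem 2.** By Lemma 4, every evaluated design has posterior standard deviation at least $w=\epsilon/(2\sqrt{m\beta})$ just before its evaluation. Ignoring data outside a cube $Q$ only increases variances. The chain rule for determinants therefore gives $\log\det(I+K_Q/\lambda)\ge cw^2n(Q)$.

Take $\ell_Q^\nu$ to be a small constant multiple of $w$. Lemma 1(a) gives $n(Q)\le Cw^{-2}\log(1/w)$. The run therefore has length $\tilde O(w^{-2-d/\nu})$, and every heavy cube has side $\tilde\Omega(w^{1/\nu})$.

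Consequently (8) is $\tilde O(w^{-d'/(2\nu)})$. With a union bound over the objectives, all rectangles are valid with probability at least $1-\delta$ provided $\beta\ge w^{-d'/\nu}\log^C(1/w)$. Solving for $\beta$ and applying Lemma 4 proves the theorem. ∎

**Proof of Corollary 1.** Sum Lemma 1(a) over cubes of side comparable to $(\lambda/T)^{1/(2\nu+d)}$. Subadditivity of the log-determinant gives $\gamma_T=\tilde O((T/\lambda)^a)$. For the stated $\lambda$, the multiplier in Theorem 1 is $\tilde O(1)$. The regret is thus $\tilde O(\sum_t\sigma_{t-1}(x_t))=\tilde O(\sqrt{\lambda T\gamma_T})$. ∎

## Appendix B. Lower Bounds

Assume $\nu>1$ and $d\ge2$. Dividing the observations by $\sigma$ and rescaling the kernel, take $\sigma=\lambda=1$. Move the origin to the center of $Q_0$. The notation $|\cdot|$ denotes the Euclidean norm.

### B.1 The Design Space

Let $w$ be small, and choose parameters with
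$$n=w^{-2},\qquad C\le A\le\log(1/w),\qquad h^\nu=Aw,\qquad C\le N\le ch^{-(d-1)}.$$
The design space is $E=X\cup\{x_*\}$, where $X=X_0\cup\{x_+,x_-,x_c,x_v\}$ and
$$x_\pm=\pm h^\nu e_1,\qquad x_*=\rho e_d,\qquad x_c=e_1/4,\qquad x_v=-e_1/4.$$
Here $\rho$ is a small constant multiple of $w$.

The set $X_0$ consists of $J=\lfloor(N-4)/(p+2)\rfloor$ rows
$$z+jhe_1+(-1)^jr\,e_d\quad(0\le j\le p+1),\qquad r=C_1h^\nu/\sqrt J.$$
The points $z$ are lower corners of distinct dyadic cubes with a common side between $(2p+4)h$ and $(4p+8)h$. They satisfy $z_d=0$ and $\delta_0\le|z|\le2\delta_0$. The constants $C_1$ and $\delta_0\le1/20$ are chosen below. The four groups $X_0$, $\{x_\pm,x_*\}$, $\{x_c\}$ and $\{x_v\}$ are at mutual distance at least $c$.

We allow $n_*\le Ch^{-2\nu}$ initial evaluations at $x_*$, all returning zero. Absorb them into the prior, whose squared norm becomes $\|g\|_*^2=\|g\|^2+n_*g(x_*)^2$. Let $K$ be its Gram matrix on $X$, and let $\mathcal Iy$ be the minimum-norm interpolant of $y\in\mathbb R^X$. Define the functional $\psi$ and the vector $\alpha$ by
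$$\psi(g)=g(x_*)-\tfrac12\big(g(x_+)+g(x_-)\big),\qquad \psi(\mathcal Iy)=\alpha^\top y.$$

**Lemma 5.** *The constants can be chosen so that:*

1. *$K^{-1}\le Ch^{-2\nu}I$ and $(K^{-1})_{x_cx_c}\le C$;*
2. *$|\psi(g)|\le w\|g\|/100$ and $|\alpha|\le C/A$;*
3. *for $Y=\{x\in X_0:\alpha_x<0\}$, the sum $\Gamma=\sum_{x\in Y}|\alpha_x|$ lies between $c\sqrt N/A$ and $C\sqrt N/A$.*

**Proof.** Interpolate on $X_0$ with disjoint smooth bumps of radius $h/3$. This costs squared norm at most $Ch^{-2\nu}|y|^2$, by scaling at integer Sobolev orders and interpolation between them. At $x_c$ and $x_v$ use fixed bumps. At $x_\pm$ use $\chi_0(z)(1\pm z_1/h^\nu)/2$, where $\chi_0$ is a fixed cutoff supported in the ball of radius $\delta_0/2$ and equal to one near the origin. Since $y^\top K^{-1}y=\|\mathcal Iy\|_*^2$, part 1 follows.

The space $H^s$ embeds in $C^{1,\tau'}$ for some $\tau'>0$. Thus $|\psi(g)|\le C(\rho+h^{\nu(1+\tau')})\|g\|$, and $h^{\nu(1+\tau')}=o(w)$. Together with part 1, this proves part 2.

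Let $g$ be a fixed smooth, compactly supported function equal to $z_d$ on the cube, and put $\varphi=\mathcal I(g|_X)$. Then $\|\varphi\|\le\|g\|_*\le\|g\|+1$, independently of $r$ and $\delta_0$. Choose $\delta_0$ so that $\partial_d\varphi$ varies by at most $1/8$ on the ball of radius $3\delta_0$.

By (3) and (4), we can choose $C_1$ so that the finite differences along the rows satisfy $\sum_z|\Delta_{he_1}^{p+1}\varphi(z)|^2\le C_1^2h^{2\nu}$. Some row then has $|\Delta_{he_1}^{p+1}\varphi(z)|\le r$. On that row, the mean value theorem gives points $z^{(j)}$ in the ball with
$$(-1)^jr=\varphi(z+jhe_1)+(-1)^jr\,\partial_d\varphi(z^{(j)}).$$
Multiply by $(-1)^j\binom{p+1}j/(2^{p+1}r)$ and sum. A weighted average of the $\partial_d\varphi(z^{(j)})$ is at least $1/2$. Hence $\partial_d\varphi\ge3/8$ throughout the ball, and
$$\rho/4\le\psi(\varphi)=\alpha^\top g|_X\le r\sum_{x\in X_0}|\alpha_x|.$$
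The last sum is therefore at least $c\sqrt N/A$.

The indicator of $X_0$ has an interpolant of bounded norm, so $|\sum_{X_0}\alpha_x|\le Cw$. The negative weights thus carry a constant fraction of the absolute sum. The upper bound on $\Gamma$ follows from Cauchy–Schwarz. ∎

Suppose each $x\in X$ has been evaluated $n_x$ times, with average $y_x$. Put $\Lambda=\operatorname{diag}(1/n_x)$. The posterior satisfies
$$\mu|_X=y-\Lambda(K+\Lambda)^{-1}y,\qquad \mu(x_*)=\tfrac12\big(\mu(x_+)+\mu(x_-)\big)+\alpha^\top\mu|_X,\tag{9}$$
$$\sigma_t(x)^{-2}=n_x+\pi_x,\qquad \pi_x=\min_{g(x)=1}\Big\{\|g\|_*^2+\sum_{x'\in X\setminus\{x\}}n_{x'}g(x')^2\Big\}\le(K^{-1})_{xx}\le\frac{Cn}{A^2}.\tag{10}$$
Its covariance on $X$ is $(K^{-1}+\Lambda^{-1})^{-1}$. If all $n_x\ge cn$, it follows that
$$\Big|\sigma_t(x_*)-\tfrac12\sqrt{1/n_{x_+}+1/n_{x_-}}\Big|\le w/100+Cw/A^2.\tag{11}$$

**Proof of Theorem 4.** Take $A$ to be a large constant, $n$ an integer, $N$ of order $h^{-(d-1)}$, and $n_*=0$. Evaluate every point of $X$ exactly $n$ times. Then evaluate each point of $Y$ with positive average another $n$ times.

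The final averages are independent, with second moments at most $Cw^2$. Their means are $-w/(2\sqrt{2\pi})$ on $Y$ and zero elsewhere. By (9), Lemma 5 and Chebyshev's inequality, with probability at least $0.99$,
$$\mu(x_*)\ge cw\sqrt N/A-Cw-Cw\sqrt N/A^2.$$
Also $\sigma_t(x_*)\le w$ by (11). The number of evaluations is at most $2nN\le Ch^{-(2\nu+d-1)}$. Choosing $h$ of order $T^{-1/(2\nu+d-1)}$ completes the proof. ∎

### B.2 The Run of $\epsilon$-PAL

**Lemma 6.** *There is a constant $c_0>0$ with the following property. Suppose $w\le c_0$, $A=\log(1/w)$, and*
$$A^3\le N\le c_0\min\{h^{-(d-1)},A^2/w^2\},\qquad \beta\le c_0N/A^2.$$
*Let $\boldsymbol\epsilon=\sqrt\beta\,w\,(4,1/20)$. There are objectives of norm at most $C\sqrt\beta\,w$, and independent symmetric noise bounded by one, for which $\epsilon$-PAL discards $x_v$ with probability at least $0.99$. All rectangles are nonempty until then. Moreover, $f_2(x_v)>f_2(x)+3\epsilon_2$ for every other $x\in E$.*

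**Proof.** Dividing the objectives, noise and tolerances by $\sqrt\beta$ gives the same run with confidence parameter one. We analyze that run. Here $o(1)$ tends to zero uniformly as $c_0\to0$. Put $\xi=Aw/\sqrt N$. The hypotheses give
$$w^2=o(\xi),\qquad \xi\sqrt{\log N}=o(w).$$

Assign the following values, using fixed cutoffs around the four groups. Both objectives have norm $O(w)$.

| Designs | $\boldsymbol f/w$ |
|---|---|
| $x_+,x_-,x_*$ | $(0,0)$ |
| $x_v$ | $(-10,1/6)$ |
| $X_0$ | $(100,-100)$ |
| $x_c$ | $(102,-98-1/20)$ |

The last assertion of the lemma holds because $1/6>3/20$.

As long as the rectangles contain the true values with margin $w/5$, the table has three consequences:

- The only possible discard is that of a point of $X_0$ by $x_c$.
- The design $x_v$ is blocked by $x_+$.
- Apart from estimation errors, $x_c$ stops blocking $x\in X_0$, and becomes able to discard it, at the same threshold $\sigma_t(x)+\sigma_t(x_c)=2w$.

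We also use two properties of the algorithm. An undecided design that is evaluated has just failed the covering test. An undecided $x$ is discarded whenever a surviving $x'$ has $\mathrm{lo}(x)\prec\mathrm{lo}(x')$ and $\mathrm{up}(x)\preceq\mathrm{lo}(x')+\boldsymbol\epsilon$.

*Step 1: a noiseless start.* Use no noise until the first time $t_0$ at which a point of $X$ has $\lfloor n/8\rfloor$ evaluations. By (2), errors are at most $Cw\sigma_t(x)$. Each evaluated design therefore has maximal standard deviation among the active designs, up to a factor $1+O(w)$.

We verify inductively that $n_*\le Ch^{-2\nu}$. Under this bound, (10) gives $\sigma_t(x)>2.5w$ on $X$, so nothing is discarded. Let $\varsigma=\max_\pm\sigma_t(x_\pm)$. Considering the last evaluation of $x_\pm$ gives $n_{x_\pm}\le1+(1+O(w))\varsigma^{-2}$.

The test function $\chi_0(z)z_1/h^\nu$ shows that $(f(x_+)-f(x_-))/2$ has posterior variance at least $(Ch^{-2\nu}+n_{x_+}+n_{x_-})^{-1}$. If $\varsigma\le ch^\nu$, this is at least $\varsigma^2/4$. The parallelogram law then gives $\sigma_t(x_*)\le\sqrt3\,\varsigma/2+w/100<0.9\varsigma$, so $x_*$ is not evaluated.

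Thus $x_*$ is evaluated only while $\sigma_t(x_*)\ge ch^\nu$, which proves the bound on $n_*$. This part of the run is deterministic, so it fixes $n_*$, $\alpha$ and $Y$. At time $t_0$, all counts on $X$ are $(1+o(1))n/8$.

*Step 2: the noise.* For $x\in Y$, add independent symmetric signs $\pm\eta$ to objective 2 on the evaluations of $x$ with indices in $(n/8,n/4]$. All other noise is zero. Let $S_x(j)$ be the sum of the noise in the first $j$ evaluations of $x$. Let $S_x$ be the complete sum, with positive and negative parts $S_x^\pm$.

Choose $\eta$ so that $\Gamma\,\mathbb ES_x^+=2nw/3$ for $x\in Y$. Then $S_x$ has standard deviation of order $n\xi$, and $\eta\le CA/\sqrt N$. The noise before normalization is at most $\sqrt\beta\,\eta\le1$.

Hoeffding's, Doob's and Chebyshev's inequalities show that, with probability at least $0.99$,
$$\max_{x,j}|S_x(j)|\le Cn\xi\sqrt{\log N},\qquad \sum_x\max_jS_x(j)^2\le CNn^2\xi^2,\tag{12}$$
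$$\max_j\Big|\sum_x\alpha_xS_x(j)\Big|=o(nw),\qquad \sum_x|\alpha_x|S_x^\pm=(\tfrac23+o(1))nw,\tag{13}$$
$$\sum_x\max_{|i-j|\le\vartheta n}|S_x(i)-S_x(j)|^2=o(Nn^2\xi^2).\tag{14}$$
Here $\vartheta=o(1)$ is a deterministic bound, at least $1/n$, on the count imbalance derived from (12) in Step 3. For (14), divide time into blocks of length $\vartheta n$. Doob's fourth-moment inequality then bounds the expectation of each summand by $C\sqrt\vartheta\,n^2\xi^2$. Assume these events from now on.

*Step 3: sampling remains balanced.* Let $j_t$ be the least count among the active points of $X$, and put $u_t=\sqrt{n/j_t}$. Follow the run until the first iteration $T$ at which $u_t\le1/4$ or a design outside $X_0$ is discarded.

Let $\bar\eta_t(x)=S_x(n_x)/n_x$. While $x_*$ is not evaluated again, (9) and (12) give
$$\big|\mu_{t,2}|_X-f_2|_X-\bar\eta_t\big|\le C\sqrt N\,\xi/A^2+Cw^2=o(w).\tag{15}$$
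In particular, every error on $X$ is $o(w)$. The errors in objective 1 are $O(w^2)$ by (2). At $x_c$ both errors are $O(w^2)$. Indeed, the noise contributes at most $Cn^{-1}(K^{-1})_{x_cx_c}^{1/2}h^{-\nu}|\bar\eta_t|\le Cw^2$ there.

Every active $x\in X$ thus has width $2\sqrt2\,\sigma_t(x)+o(w)$. Since the widest design is evaluated, (10) shows that all active counts on $X$ are $(1+o(1))j_t$. Hence
$$\sigma_t(x)=(u_t+o(1))w,\qquad |\sigma_t(x_*)-u_tw/\sqrt2|\le(0.01+o(1))w.\tag{16}$$
It follows that $x_*$ is never widest, which closes the induction. Also $T\le CnN$, so $\log T\le CA$. No point of $X_0$ is discarded while $u_t>1+o(1)$.

*Step 4: most designs are only weakly affected by the others.* Let $t_1$ be the first time at which all counts on $X$ exceed $n/4$. For $t_1\le t\le T$, put
$$q_t=(K+\Lambda_t)^{-1}\Lambda_tS,\qquad q^*(x)=\max_t|q_t(x)|.$$
For any two such times,
$$(K+\Lambda_t)(q_t-q_{t'})=(\Lambda_t-\Lambda_{t'})(S-q_{t'}).$$
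Each diagonal entry of $\Lambda_t$ decreases and is at most $4/n$. Over any disjoint time intervals, the squared norms of the increments of $q$ therefore sum to at most $CA^{-4}(|S|+|q^*|)^2$.

Decompose $[t_1,t]$ into dyadic intervals, at most one of each length. This gives
$$|q^*|\le CA^{-2}|S|+C(\log T)A^{-2}(|S|+|q^*|),$$
so $|q^*|\le C|S|/A$.

Put $m_x=q^*(x)/n+w^2$. Call $x\in Y$ *good* if $|S_x|/n\ge C_2m_x$, for a large constant $C_2$. The other points of $Y$ satisfy
$$\sum_{x\text{ not good}}|\alpha_x||S_x|/n\le C|\alpha|\big(|q^*|/n+\sqrt N\,w^2\big)=o(w).\tag{17}$$

*Step 5: a good design is retained exactly when $S_x>0$.* Fix a good $x$. An evaluation of $x$ after $t_1$ decreases $\sigma_t(x)$ by at least $cw/n$ and changes $S_x/n_x$ by $o(w/n)$. The intervals $S_x/n_x\pm\sigma_t(x)$ are therefore nested. Once $u_t\le3/2$, intervals from before $t_1$ are too wide to matter. Up to $O(m_x)$, the rectangle of $x$ then has endpoints
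$$f_1(x)\pm\sigma_t(x)\qquad\text{and}\qquad f_2(x)+S_x/n_x\pm\sigma_t(x).\tag{18}$$

In this range only $x_c$ can block $x$. Set $\omega_t=\sigma_t(x)+\sigma_t(x_c)-2w$. Up to an error $O(m_x)$ in each threshold, $x$ is blocked when $\omega_t\ge0$, and an undecided $x$ is discarded when $\omega_t+S_x/n_x\le0$. Near these thresholds, $n_x=(1+o(1))n$.

If $S_x<0$, the discard threshold is reached no later than the blocking ends. Discarding precedes covering, so $x$ is discarded with count $(1+o(1))n$.

If $S_x>0$, we must show that $x$ is tested in time. Let $t''$ be the first iteration with $\omega_t\le-S_x/(2n)$. The design cannot be discarded earlier. Suppose it is undecided at the start of $t''$, and let $t'<t''$ be its last evaluation. It was blocked then, so $\omega_{t'}\ge-Cm_x$.

Let $\Delta\cdot n$ be the largest increase of any count between $t'$ and $t''$. In (10), $n_x$ increases by one and $\pi_x$ by a factor of at most $1+C\Delta$. By (18), the width of $x$ decreases by at most
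$$Cw(\Delta/A^2+1/n)+Cm_x.$$

Consider a design whose count increases by $\Delta\cdot n$. It is widest at its first and last evaluations in this period. Both of those widths lie between the widths of $x$ at $t'$ and $t''$. Between the two evaluations, its first side shrinks by at least $cw(\Delta-1/n)-Cw^2$ and its second side does not grow. The sides are comparable, so its width shrinks by an amount of the same form.

Comparing the two estimates gives $w\Delta\le Cm_x$. Applying (10) to $x$ and $x_c$, we obtain $\omega_{t'}-\omega_{t''}\le Cm_x$. For large $C_2$ this contradicts the definition of $t''$. Thus $x$ is accepted and remains active.

*Step 6: the wrong decision.* By (9) and (15), $\mu_{t,2}(x_*)=\alpha^\top\bar\eta_t+o(w)$. Before any discards, this is $o(w)$, by balanced sampling and (12)–(14).

Afterwards, good designs with $S_x>0$ have counts $(1+o(1))n/u_t^2$. Those with $S_x<0$ have counts $(1+o(1))n$. Since $\alpha_x<0$ on $Y$, equations (13) and (17) give, for all $t_0\le t\le T$,
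$$\mu_{t,2}(x_*)=\tfrac23\,w\,(1-u_t^2)_++o(w).\tag{19}$$

By (16) and (19), the second upper endpoint of $x_*$ always exceeds $0.69w$, and its second lower endpoint stays below $0.63w$. Its rectangle is nonempty, and it is not discarded. Objective 1 prevents it from discarding $x_c$ or any point of $X_0$.

The designs $x_\pm$ are evaluated while $1.1<u_t<1.9$. They are unblocked in that range, so they are accepted before the bias in (19) appears. Thus $x_v$ is the only design outside $X_0$ that can be discarded by time $T$. It remains blocked by $x_+$, so the run cannot end earlier.

If $x_v$ survives until $u_t$ reaches $1/4$, then
$$\frac{\mathrm{lo}_2(x_*)}w\ge\frac58-\frac1{4\sqrt2}-0.01-o(1)>0.43,\qquad \frac{\mathrm{up}_2(x_v)}w\le\frac16+\frac14+o(1)<0.42.$$
Also $\mathrm{up}_1(x_v)<\mathrm{lo}_1(x_*)$. Hence $x_v$ is discarded. ∎

**Proof of Theorem 3.** Set $w=20\epsilon/\sqrt\beta$, $A=\log(1/w)$ and $N=\lceil A^3+\beta A^2/c_0\rceil$. For small $\epsilon$, we have $N\le c_0A^2/w^2$, and the objectives of Lemma 6 have norm at most $B$. The remaining hypothesis, $N\le c_0h^{-(d-1)}$, holds if
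$$\beta\le\frac{c\,(\sqrt\beta/\epsilon)^{(d-1)/\nu}}{\log^C(\sqrt\beta/\epsilon)}.$$
This covers the range in (a), and every $\beta\ge1$ in (b). Discards are permanent, and every $3\boldsymbol\epsilon$-accurate set contains $x_v$. These values of $\beta$ are therefore unsafe.

For the evaluation bound, take zero objectives and zero noise on a grid of spacing $h$, where now $h^\nu=C\epsilon/\sqrt\beta$. All but at most one design must reach $\sqrt\beta\,\sigma_t(x)\le80\epsilon$ before leaving $U$. A bump function gives $\sigma_t(x)^{-2}\le n_x+C'h^{-2\nu}$. For large $C$, each such design needs at least $c\beta/\epsilon^2$ evaluations.

The total is at least $c(\beta/\epsilon^2)^{1+d/(2\nu)}$. Substituting the lower bound on a safe $\beta$ proves (a). ∎

## References

Y. Abbasi-Yadkori. *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, University of Alberta, 2013.

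J. Bourgain. On the Hausdorff dimension of harmonic measure in higher dimension. *Inventiones Mathematicae*, 87:477–483, 1987.

S. R. Chowdhury and A. Gopalan. On kernelized multi-armed bandits. In *ICML*, 2017.

R. A. DeVore and V. A. Popov. Interpolation of Besov spaces. *Transactions of the AMS*, 305:397–414, 1988.

D. Janz, D. Burt, and J. González. Bandit optimisation of functions in the Matérn kernel RKHS. In *AISTATS*, 2020.

T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. In *COLT*, 2023.

Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. In *AISTATS*, 2022.

X. Nie, X. Tian, J. Taylor, and J. Zou. Why adaptively collected data have negative bias and how to correct for it. In *AISTATS*, 2018.

N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. In *ICML*, 2010.

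M. L. Stein. The screening effect in kriging. *Annals of Statistics*, 30:298–323, 2002.

S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia, and D. Shiu. Optimal order simple regret for Gaussian process bandits. In *NeurIPS*, 2021.

S. Vakili, J. Scarlett, and T. Javidi. Open problem: tight online confidence intervals for RKHS elements. In *COLT*, 2021.

J. Whitehouse, Z. S. Wu, and A. Ramdas. On the sublinear regret of GP-UCB. In *NeurIPS*, 2023.

Y. Xu. Bellman-sufficient information complexity. arXiv:2606.11171, 2026.

M. Zuluaga, A. Krause, and M. Püschel. $\epsilon$-PAL: an active learning approach to the multi-objective optimization problem. *Journal of Machine Learning Research*, 17:1–32, 2016.
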